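\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}

\title{Bad Samples but Good Behavior:\\A Short Proof for Highly Misspecified Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
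A bandit algorithm can learn the best arm from a linear reward model that fits the rewards very poorly. Banerjee and Gopalan showed that $\epsilon$-greedy and LinUCB have $O(\sqrt T)$ regret, with or without contexts, whenever every weighted least-squares fit of the true means ranks the best arm first. We give a short, self-contained proof of this theorem. The idea is to treat most of the sampling noise as additional misspecification, which such an instance tolerates. The noise that remains is bounded uniformly in time. A single scalar supermartingale then serves both algorithms, and the proof needs no determinants, self-normalized bound, elliptical potential or Bernstein inequality. For LinUCB it applies to every confidence radius that increases to infinity, and gives logarithmic regret at the usual radius.
\end{abstract}

\section{Introduction}

Many bandit algorithms fit a linear model to past rewards and act on its predictions. Their classical guarantees assume that the model is correct \citep{oful}. Choosing well, however, requires only that the best arm receive the highest prediction. \citet{bg23} made this precise through the \emph{robust observation region}: the set of mean reward vectors whose best arm is still ranked first after every weighted projection onto the model. Their main theorem says that on this region both $\epsilon$-greedy and LinUCB have $O(\sqrt T)$ regret, however large the model error is.

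Their proof rests on six imported results. The region is described by a determinant formula for weighted least squares. The analysis of $\epsilon$-greedy splits over the possible sample sizes, and combines a sub-Gaussian tail bound with Bernstein's inequality. The analysis of LinUCB uses the self-normalized bound for vector martingales, the determinant--trace inequality and the elliptical potential lemma. How much of this does the theorem need?

We prove it from the Cauchy--Schwarz, Markov and Ville inequalities, and the fact that a polytope is the convex hull of its vertices. Our contributions are these.
\begin{enumerate}
\item For LinUCB, we compare the estimate with the fit of a \emph{clipped} vector of sample means, rather than the fit of the true means. Their distance in the design norm stays bounded, so a growing confidence ellipsoid eventually contains the clipped fit. The bound on suboptimal plays then takes two lines (Theorem~\ref{thm:ucb}).
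\item For $\epsilon$-greedy, one expectation shows at once that an arm has been sampled and that its sample mean is accurate. The number of samples is never estimated (Theorem~\ref{thm:greedy}).
\item We derive the description of the region from the normal equations (Theorem~\ref{thm:region}). All three proofs cover contextual bandits as written (Theorem~\ref{thm:context}).
\end{enumerate}
The algorithms are those of \citet{bg23}, and no hypothesis is added. Their assumptions of an interior instance, normalized features and orthonormal initial features are not needed. Their separate result on MDPs, a direct application of Hoeffding's inequality, is not considered here.

The constants in Theorem~\ref{thm:ucb} depend on the number of arms, whereas the appendix of \citet{bg23} displays a finite-time inequality that does not. We show in Appendix~\ref{app:free} that this inequality is false at its stated confidence level, and prove it at a corrected level. That supplement uses classical determinant arguments, and none of our theorems relies on it.

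\paragraph{Illustrative Example}
Take the two-armed instance of \citet{bg23}, with scalar features $\phi_1=3$, $\phi_2=1$ and means $\mu=(20,18)$. Every weighted fit of a vector $\nu$ lies between $\nu_1/3$ and $\nu_2$. Hence every $\nu$ in the square $[10,30]\times[8,28]$ around $\mu$ gives a parameter of at least $10/3$, and arm $1$ is predicted to lead by at least $20/3$.

Suppose that the sample means are $(26,-5)$. We write them as $(26,8)+(0,-13)$. The first vector lies in the square, so it is as useful to us as $\mu$ itself. Only the second has to be paid for by the confidence radius. By the law of large numbers, each coordinate of this remainder is exactly zero once its arm has been played often enough.

\subsection{Related Work}
Results on misspecified bandits are of two kinds. The negative ones show that a uniform model error can cause linear regret \citep{ghosh,lsw}. The positive ones recover sublinear regret under a structural condition, such as an error dominated by the gaps \citep{liu23,zhang} or membership in the robust region \citep{bg23,bg26}. Our comparisons refer to the arXiv text \citep{bg23}; we have not examined the proofs in the conference version \citep{bg26}. From that text we take the definitions, the gap in the model space, and the observation that accurate sample means make the greedy choice optimal. It also remarks, without proof, that logarithmic regret is attainable.

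Several of our tools are old. Lemma~\ref{lem:hull} is usually obtained from a determinant identity \citep{bt,forsgren}. The view of weighted solutions through the signs of their residuals goes back, as we recall it, to \citet{hn}, and we claim no novelty for that lemma. Exponential supermartingales and their maximal inequality are classical \citep{ville}. Counting plays arm by arm is the method of \citet{auer}, and \citet{krish} sketches it for LinUCB on top of the self-normalized bound.

For realizable models with $K$ arms, \citet{ltx} bound the normalized prediction error by $O(\sqrt{K\log\log T})$. \citet{by} show that any fixed radius suffices on curved action sets, while a small fixed radius can fail on a polygon. What we add is the clipping step, which makes the relevant error bounded, and the use of one scalar process for both algorithms.

\section{Problem Statement and Results}
We begin with linear bandits. Contexts are added in Section~\ref{sec:context}.

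\subsection{Linear Bandits}

\paragraph{Problem Statement}
There are $K$ arms with an arbitrary vector of means $\mu\in\Real^K$. Their features $\phi_i\in\Real^d$ are the rows of a matrix $\Phi$ of rank $d$. The optimal arm $k$ is unique. We write $i^*$ for the optimal arm that competes with arm $i$; for now, $i^*=k$ for all $i$. In round $t$ the learner plays $I_t$ and observes $Y_t=\mu_{I_t}+\eta_t$. Let $M_T$ count the rounds $1\le t\le T$ with $I_t\ne I_t^*$. The regret satisfies
\[
\sum_{t=1}^T(\mu_{I_t^*}-\mu_{I_t})\le\Dmax M_T,
\qquad \Dmax=\max_i(\mu_{i^*}-\mu_i),
\]
so it suffices to bound $M_T$. We write $\|u\|_V^2=u^\top Vu$.

\begin{definition}[\textbf{Model Estimate}]
A matrix $\Lambda=\mathrm{diag}(w_1,\dots,w_K)$ of nonnegative weights is \emph{admissible} if $\Phi^\top\Lambda\Phi$ is invertible. The model estimate of $\nu\in\Real^K$ is then the weighted least-squares fit
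\[
\PP^\Lambda(\nu)=(\Phi^\top\Lambda\Phi)^{-1}\Phi^\top\Lambda\nu .
\]
It does not change when the weights are rescaled, so they need not sum to one.
\end{definition}

\begin{definition}[\textbf{Robust Regions}]
The \emph{robust parameter region} is
\[
\Theta_k=\{\theta\in\Real^d:(\phi_{i^*}-\phi_i)^\top\theta>0\text{ for all }i\ne i^*\}.
\]
The \emph{robust observation region} $\cC_k$ consists of the vectors $\mu$ with unique optimal arm $k$ such that $\PP^\Lambda(\mu)\in\Theta_k$ for every admissible $\Lambda$.
\end{definition}

\paragraph{Characterization of the Robust Observation Region}
A \emph{basis} is a set $J$ of $d$ rows such that the submatrix $\Phi_J$ is invertible. The vectors $\Phi_J^{-1}\nu_J$ are the \emph{basic solutions} of $\nu$.

\begin{lemma}\label{lem:hull}
For admissible $\Lambda$, the estimate $\PP^\Lambda(\nu)$ is a convex combination of basic solutions of $\nu$.
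\end{lemma}
\begin{proof}
Discard the rows of weight zero; the remaining rows span $\Real^d$. Let $\rho_i(\theta)=\phi_i^\top\theta-\nu_i$, and let $c_i$ be its value at $\PP^\Lambda(\nu)$. Then $\PP^\Lambda(\nu)$ lies in the polyhedron
\[
Q=\{\theta:\ c_i\rho_i(\theta)\ge0\text{ if }c_i\ne0,\quad \rho_i(\theta)=0\text{ if }c_i=0\}.
\]
By the normal equations $\sum_iw_ic_i\phi_i=0$, the sum $\sum_iw_ic_i\rho_i(\theta)$ does not depend on $\theta$. Its terms are nonnegative on $Q$, so every $\rho_i$ is bounded on $Q$. Since the rows span, $Q$ is bounded, and is therefore the convex hull of its vertices. A vertex satisfies $d$ independent equations $\rho_i(\theta)=0$, so it is a basic solution.
\end{proof}

\begin{theorem}\label{thm:region}
A vector $\mu$ with unique optimal arm $k$ lies in $\cC_k$ if and only if all its basic solutions lie in $\Theta_k$, that is, if and only if
\[
\Dmin:=\min_J\ \min_{i\ne i^*}\ (\phi_{i^*}-\phi_i)^\top\Phi_J^{-1}\mu_J>0 .
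\]
In that case there is an $r>0$ such that, for every admissible $\Lambda$ and every $i\ne i^*$,
\begin{equation}\label{eq:margin}
\|\nu-\mu\|_\infty\le r\quad\Longrightarrow\quad(\phi_{i^*}-\phi_i)^\top\PP^\Lambda(\nu)\ge\Dmin/2 .
\end{equation}
\end{theorem}
\begin{proof}
Weights with support $J$ give the estimate $\Phi_J^{-1}\mu_J$, which proves necessity. Conversely, let $\Dmin>0$. The finitely many linear functions $\nu\mapsto(\phi_{i^*}-\phi_i)^\top\Phi_J^{-1}\nu_J$ are at least $\Dmin$ at $\mu$, and hence at least $\Dmin/2$ on a cube around $\mu$. Lemma~\ref{lem:hull} now gives \eqref{eq:margin}, and the case $\nu=\mu$ shows that $\mu\in\cC_k$.
\end{proof}

In particular $\cC_k$ is open, so every robust instance is an interior point. In the example of the introduction, $\Dmin=40/3$ and we may take $r=10$.

\paragraph{Regret with Stochastic Rewards}
Let $\cF_t$ be the history before round $t$. We use the noise model of \citet{bg23}, who take $R=1/2$ for $\epsilon$-greedy.

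\begin{assumption}[\textbf{Conditionally sub-Gaussian Noise}]\label{assm:noise}
There is an $R>0$ such that $\E[e^{\lambda\eta_t}\mid\cF_t,I_t]\le e^{\lambda^2R^2/2}$ for all $t$ and all $\lambda\in\Real$.
\end{assumption}

This assumption is in force from now on. We fix $r$ as in \eqref{eq:margin} and set $q=1-e^{-r^2/(2R^2)}$.

\paragraph{$\epsilon$-greedy Algorithm}
This algorithm plays a uniformly random arm with probability $\epsilon_t$, and otherwise plays the best arm under the least-squares estimate.

\begin{theorem}[$\epsilon$-greedy, Proof in Appendix~\ref{app:proofs}]\label{thm:greedy}
If $\mu\in\cC_k$ and $\epsilon_t=1/\sqrt t$, then $\E M_T\le2\sqrt T+6K^3/q^2$ for all $T$. Hence the expected regret is $O(\Dmax\sqrt T)$.
\end{theorem}

\paragraph{LinUCB}
This algorithm first plays $d$ linearly independent features, which costs at most $d\Dmax$. It then acts optimistically within an ellipsoid of squared radius $\beta_t$ around the least-squares estimate. \citet{bg23} use
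\begin{equation}\label{eq:beta}
\beta_t=R^2\bigl(L_t+2\log(1/\delta)\bigr),\qquad L_t=d\log(1+t/d).
\end{equation}

\begin{theorem}[LinUCB, Proof in Appendix~\ref{app:ucb}]\label{thm:ucb}
Let $\mu\in\cC_k$ and $\delta\in(0,1)$, and let $\beta_t\ge0$ be nondecreasing and unbounded. Put $B=(R^2/r)\log(2K/\delta)$, and let $\tau<\infty$ be the number of $t\ge1$ with $\beta_t<KB^2$. With probability at least $1-\delta$,
\[
M_T\le\tau+K\Bigl(1+\frac{16\beta_T}{\Dmin^2}\Bigr)\qquad\text{for all }T .
\]
In particular, with the radius \eqref{eq:beta} the regret is $O(d\log T)$, and therefore $O(d\sqrt T)$.
\end{theorem}

\begin{remark}
For the radius \eqref{eq:beta} we have $\tau\le d\exp(KB^2/(dR^2))$. This can be large, but it does not depend on $T$. A finite-time bound free of $K$ and $\tau$ is proved in Appendix~\ref{app:free}.
\end{remark}

\subsection{Contextual Linear Bandits}\label{sec:context}

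\paragraph{Problem Statement}
In round $t$ the learner sees a context $X_t$ from a finite set $\cX$, and chooses an action from a finite set $\cA$. Each context $x$ has a unique optimal action $\mathrm{OPT}(x)$. We treat each pair $i=(x,a)$ as an arm, available when $X_t=x$, and put
\[
K=|\cX||\cA|,\qquad i^*=(x,\mathrm{OPT}(x)).
\]
With this meaning of $i^*$, the two robust regions defined above become the regions $\Theta^{\cX}$ and $\cC^{\cX}$ of \citet{bg23}.

\begin{theorem}\label{thm:context}
Theorems~\ref{thm:region} and~\ref{thm:ucb} hold with $\Theta^{\cX},\cC^{\cX}$ in place of $\Theta_k,\cC_k$. Suppose also that each context is drawn independently of the past, with probabilities $p_x>0$, and let $p=\min_xp_x/|\cA|$. Then for $\mu\in\cC^{\cX}$, the $\epsilon$-greedy algorithm with $\epsilon_t=1/\sqrt t$ satisfies
\[
\E M_T\le2\sqrt T+6K/(pq)^2 .
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:region} and the proofs in Appendices~\ref{app:proofs} and~\ref{app:ucb} are written in terms of $i^*$ and $p$. About availability, they use only that $i^*$ is available whenever $i$ is.
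\end{proof}

\section{Conclusion}
A robust instance is surrounded by a cube of reward vectors whose fits all select the right arm. A learner therefore needs its sample means to be accurate only to a fixed precision, and a scalar argument is enough to control the error beyond that precision. For $\epsilon$-greedy, exploration removes this error. For LinUCB, the confidence radius outgrows it.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Banerjee and Gopalan(2023)]{bg23}
D.~Banerjee and A.~Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.

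\bibitem[Banerjee and Gopalan(2026)]{bg26}
D.~Banerjee and A.~Gopalan. Bad values but good behavior: Learning highly misspecified bandits with function approximation. \emph{AISTATS}, PMLR 300:1891--1899, 2026.

\bibitem[Ben-Tal and Teboulle(1990)]{bt}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139:165--170, 1990.

\bibitem[Ben~Yahmed et~al.(2026)]{by}
A.~Ben~Yahmed, M.~Abeille, D.~Janz and C.~Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

\bibitem[Forsgren(1996)]{forsgren}
A.~Forsgren. On linear least-squares problems with diagonally dominant weight matrices. \emph{SIAM J. Matrix Anal. Appl.}, 17:763--788, 1996.

\bibitem[Ghosh et~al.(2017)]{ghosh}
A.~Ghosh, S.~Ray Chowdhury and A.~Gopalan. Misspecified linear bandits. \emph{AAAI}, 2017.

\bibitem[Hanke and Neumann(1993)]{hn}
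M.~Hanke and M.~Neumann. The geometry of the set of scaled projections. \emph{Linear Algebra Appl.}, 190:137--148, 1993.

\bibitem[Kim et~al.(2021)]{kim}
Y.~Kim, I.~Yang and K.-S.~Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. arXiv:2111.03289, 2021.

\bibitem[Krishnamurthy(2025)]{krish}
V.~Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lattimore et~al.(2020)]{lsw}
T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Liu et~al.(2023)]{liu23}
C.~Liu, M.~Yin and Y.-X.~Wang. No-regret linear bandits beyond realizability. \emph{UAI}, 2023.

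\bibitem[Liu et~al.(2026)]{ltx}
Y.~Liu, V.~Y.~F.~Tan and Y.~Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

\bibitem[Ville(1939)]{ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Zhang et~al.(2023)]{zhang}
W.~Zhang, J.~He, Z.~Fan and Q.~Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Description of Algorithms and Proofs of Theorems}\label{app:proofs}

Let $n_i(t)$ be the number of plays of arm $i$ before round $t$, and let $S_i(t)$ be the sum of the noise in those plays. The sample mean is $\hat\mu_i(t)=\mu_i+S_i(t)/n_i(t)$, where $0/0=0$. Put
\[
\Lambda_t=\mathrm{diag}(n_1(t),\dots,n_K(t)),\qquad V_t=\Phi^\top\Lambda_t\Phi=\sum_in_i(t)\phi_i\phi_i^\top .
\]
When $V_t$ is invertible, the least-squares estimate is $\hat\theta_t=\PP^{\Lambda_t}(\hat\mu(t))$. Both regret proofs use the $2K$ processes
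\[
Z_i^\pm(t)=\exp\Bigl(\frac r{R^2}\bigl(\pm S_i(t)-r\,n_i(t)\bigr)\Bigr).
\]
Each starts at $1$ and changes only when arm $i$ is played. It is then multiplied by $e^{r(\pm\eta_t-r)/R^2}$. By Assumption~\ref{assm:noise}, this factor has conditional mean at most $e^{-r^2/(2R^2)}=1-q$. Thus, under any algorithm,
\begin{equation}\label{eq:step}
\E[Z_i^\pm(t+1)\mid\cF_t]\le\bigl(1-q\,\Prob(I_t=i\mid\cF_t)\bigr)\,Z_i^\pm(t).
\end{equation}

\paragraph{$\epsilon$-greedy}
In round $t\ge1$, play a uniformly random available arm with probability $\epsilon_t=1/\sqrt t$. Otherwise play an available arm maximizing $\phi_i^\top\hat\theta_t$. While $V_t$ is singular, $\hat\theta_t$ may be chosen arbitrarily.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We have $\Prob(I_t=i\mid\cF_t)\ge p/\sqrt t$, where $p=1/K$ if there are no contexts. Iterating \eqref{eq:step} gives
\[
\E Z_i^\pm(t)\le\prod_{s<t}\bigl(1-pq/\sqrt s\bigr)\le e^{-pq\sqrt{t-1}}.
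\]
By Markov's inequality, all $2K$ processes are below $1$ at time $t$, except with probability at most $2Ke^{-pq\sqrt{t-1}}$. When they are, $|S_i(t)|<r\,n_i(t)$ for every $i$. This strict inequality says both that every arm has been played and that $\|\hat\mu(t)-\mu\|_\infty<r$. By \eqref{eq:margin}, the greedy arm is then optimal. Since $\int_0^\infty e^{-c\sqrt x}\,dx=2/c^2$,
\[
\E M_T\le\sum_{t=1}^T\Bigl(\frac1{\sqrt t}+2Ke^{-pq\sqrt{t-1}}\Bigr)
\le2\sqrt T+2K\Bigl(1+\frac2{(pq)^2}\Bigr)\le2\sqrt T+\frac{6K}{(pq)^2}.\qedhere
\]
\end{proof}

\section{LinUCB}\label{app:ucb}

The algorithm plays $d$ linearly independent features in forced rounds, which we number $1-d,\dots,0$. These plays are included in $n_i$, $S_i$ and $V_t$. In round $t\ge1$ it chooses a pair $(I_t,\tilde\theta_t)$ that maximizes $\phi_i^\top\theta$ over the available arms $i$ and the points $\theta$ of
\[
\cE_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}^2\le\beta_t\}.
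\]
We use Ville's inequality: a nonnegative supermartingale with initial mean $m$ ever reaches the level $c$ with probability at most $m/c$.

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
By \eqref{eq:step}, each $Z_i^\pm$ is a supermartingale. With probability at least $1-\delta$, none of them ever reaches $2K/\delta$, and then
\begin{equation}\label{eq:line}
|S_i(t)|\le r\,n_i(t)+B\qquad\text{for all $i$ and $t$}.
\end{equation}
Assume \eqref{eq:line}. Fix a round $1\le t\le T$ with $\beta_t\ge KB^2$, and drop $t$ from the notation.

\emph{Clip the sample means.} Let $\nu_j$ be the point of $[\mu_j-r,\mu_j+r]$ nearest to $\hat\mu_j$, and let $\theta=\PP^\Lambda(\nu)$. By \eqref{eq:line}, the remainder $z=\hat\mu-\nu$ satisfies $n_j|z_j|\le B$. Since $n_j$ is an integer, $n_jz_j^2\le B^2$. The vector $u=\hat\theta-\theta$ solves $Vu=\Phi^\top\Lambda z$, so by Cauchy--Schwarz
\[
\|u\|_V^2=\sum_jn_j(\phi_j^\top u)z_j\le\|u\|_V\sqrt{KB^2}.
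\]
Hence $\theta\in\cE_t$.

\emph{Count the plays.} Suppose that the arm $i$ played in this round is suboptimal. The pair $(i^*,\theta)$ was a candidate, so $\phi_{i^*}^\top\theta\le\phi_i^\top\tilde\theta$. Together with \eqref{eq:margin}, this gives
\begin{equation}\label{eq:opt}
\Dmin/2\le(\phi_{i^*}-\phi_i)^\top\theta\le\phi_i^\top(\tilde\theta-\theta).
\end{equation}
Both $\theta$ and $\tilde\theta$ lie in $\cE_t$, and therefore
\[
n_i\,\Dmin^2/4\le n_i\bigl(\phi_i^\top(\tilde\theta-\theta)\bigr)^2\le\|\tilde\theta-\theta\|_V^2\le4\beta_T .
\]
Each play of arm $i$ increases $n_i$, so this arm is played in at most $1+16\beta_T/\Dmin^2$ such rounds. There are at most $\tau$ other rounds.
\end{proof}

\begin{remark}
Randomness enters only through \eqref{eq:line}. If the rewards of each arm are i.i.d.\ and merely integrable, the strong law of large numbers gives \eqref{eq:line} with a finite random $B$. So $M_T=O(\beta_T)$ almost surely, even without Assumption~\ref{assm:noise}.
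\end{remark}

\section{Constants Independent of the Number of Arms}\label{app:free}

Assume now, as \citet{bg23} do, that $\|\phi_i\|_2\le1$, that $V_1\succeq I$, and that the radius is \eqref{eq:beta}. Their lemmas on suboptimal plays, with and without contexts, assert that with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
M_T\le\sqrt{8T\beta_TL_T}\,/\,\Dmin .
\end{equation}
Their argument treats $V_1$ as a noiseless regularizer, although the forced rounds also contribute noise. The assertion can fail for this reason.

\paragraph{Example}
Take the features $e_1,\dots,e_d,0$, the means $(m,0,\dots,0)$ and standard Gaussian noise. This instance is realizable and robust, with $\Dmin=m$. Fix $\delta$, and fix $m>0$ with $m^2>8(1+2\log(1/\delta))$. Since $L_1\le1$, inequality \eqref{eq:printed} says that $M_1=0$. But in round $1$ the arms $e_1,\dots,e_d$ have equal bonuses, so arm $1$ is passed over whenever another forced observation exceeds its own. The probability of this tends to $1$ as $d\to\infty$.

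\medskip
There are two natural repairs. Theorem~\ref{thm:ucb} keeps the probability $1-\delta$, and implies \eqref{eq:printed} up to an additive term independent of $T$. The next result keeps \eqref{eq:printed} exactly and corrects the probability. Apart from the treatment of the forced rounds, its proof is standard: it uses the method of mixtures \citep{oful} and a determinant count (\citealp[Exercise~19.3]{ls}; \citealp{kim}).

\begin{proposition}
Under the assumptions above, for every robust instance, with or without contexts, the following holds with probability at least $1-\sqrt{2^d\delta}$. For all $T$, we have $M_T\le8\beta_TL_T/\Dmin^2$, and \eqref{eq:printed} holds.
\end{proposition}

Choosing $\delta=2^{-d}\delta_0^2$ thus gives regret $\widetilde O(R\,d\sqrt T\,\Dmax/\Dmin)$ with probability at least $1-\delta_0$, with no dependence on $K$.

\begin{proof}
Since $V_1\succeq I$ has trace at most $d$, we have $V_1=I$, and the forced features are orthonormal. By the AM--GM inequality on eigenvalues, $\log\det V_{t+1}\le L_t$ for $t\ge0$. Let $\theta_t=\PP^{\Lambda_t}(\mu)$ and $\xi_t=R^{-1}\sum_{s<t}\eta_s\phi_{I_s}$, so that $V_t(\hat\theta_t-\theta_t)=R\xi_t$. For $t\ge1$ put
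\[
G_t=(2\pi)^{-d/2}\int_{\Real^d}e^{u^\top\xi_t-\|u\|_{V_t}^2/2}\,du
=\frac{\exp\bigl(\|\hat\theta_t-\theta_t\|_{V_t}^2/(2R^2)\bigr)}{\sqrt{\det V_t}} .
\]
For each $u$ the integrand is a supermartingale, by Assumption~\ref{assm:noise}. Tonelli's theorem and Jensen's inequality give $\E[\sqrt{G_{t+1}}\mid\cF_t]\le\sqrt{G_t}$. Moreover $\sqrt{G_1}=\prod_{s\le0}e^{\eta_s^2/(4R^2)}$. With $g$ an independent standard normal variable, each factor equals $\E_ge^{g\eta_s/(\sqrt2R)}$, so its conditional mean is at most $\E e^{g^2/4}=\sqrt2$. Hence $\E\sqrt{G_1}\le2^{d/2}$. By Ville's inequality, with probability at least $1-\sqrt{2^d\delta}$ we have $G_t<1/\delta$ for all $t\ge1$, and so $\theta_t\in\cE_t$ for all $t\ge1$.

On this event, suppose that a suboptimal arm $i$ is played in a round $1\le t\le T$, and let $v=\|\phi_i\|_{V_t^{-1}}^2\le1$. Lemma~\ref{lem:hull} and the comparison used in \eqref{eq:opt} give
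\[
\Dmin\le(\phi_{i^*}-\phi_i)^\top\theta_t\le\phi_i^\top(\tilde\theta_t-\theta_t)\le2\sqrt{\beta_Tv}.
\]
This round increases $\log\det V_t$ by $\log(1+v)\ge v/2\ge\Dmin^2/(8\beta_T)$, and no round decreases it. Therefore $M_T\le8\beta_TL_T/\Dmin^2$. Finally, \eqref{eq:printed} follows from $M_T\le\sqrt{TM_T}$.
\end{proof}

\end{document}
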